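# Marginal causal consistency beyond conditional independence: a threshold for random linear Gaussian networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The causal relationships reported by FCI can change when variables are marginalized out. We ask how much of this loss is unavoidable. We consider linear Gaussian models with generic parameters on a random DAG with $n$ variables, independent edges of probability at least $p\ge(\log^4 n)/n$, and $e=o(n^2)$ edges in expectation. The marginal consists of $m$ random variables outside the first $n/\log n$. A competing explanation may be any DAG, with any number of latent variables, that imposes the same polynomial constraints on the marginal covariance matrix.

We show that there is a threshold at $\mu=\sqrt{2e}$. With high probability the following hold. If all edge probabilities are equal and $m\le(1-\varepsilon)\mu$, every partial order on the marginal is the ancestral relation of some explanation. If $m\ge\mu$, every explanation orders at least a fraction $(1-\mu/m)^2-o(1)$ of the pairs correctly. If $m\gg\mu\log n/\log(pn)$, every explanation has the correct ancestral relationship for almost all pairs. For the sparsest networks covered, $\sqrt n\log^3n$ variables suffice, although such a marginal satisfies no conditional independence and no rank constraint. The results concern the large-sample limit and do not give an efficient algorithm.

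## 1 INTRODUCTION

A causal DAG constrains the distribution of every subset of its variables. The FCI algorithm [18] uses the constraints that are conditional independencies, and summarizes their causal consequences in a **Partial Ancestral Graph (PAG)**.

Roumpelaki, Borboudakis, Triantafillou and Tsamardinos [16] asked how well the ancestral relationships learnt from a data set agree with those learnt from its marginals. They called this agreement **marginal causal consistency**. In simulations with random linear Gaussian networks, it fell as the network became denser and as the marginal became smaller. They were concerned with statistical errors, but they also noted that removing variables loses information even when every test is correct.

This raises a question about the data, whatever algorithm is applied to them. *For a network of a given density, how small can a marginal be and still determine the causal relationships among its variables?*

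We answer this for large networks of the kind simulated in [16], with generic parameters, expected degree at least about $\log^4n$, and density tending to zero. The marginal is drawn at random from all but the first $n/\log n$ variables. At density $p$, the critical size is $\mu\sim n\sqrt p$, where the number of observed covariances equals the number of edges.

- Below $(1-\varepsilon)\mu$, the marginal satisfies no polynomial constraint. Any causal order explains it, and so does confounding alone.
- Above $(1+\varepsilon)\mu$, every explanation agrees with the true order on a positive fraction of the pairs. This fraction tends to one as $m/\mu\to\infty$.
- If $m/\mu$ grows faster than $\log n/\log(pn)$, every explanation has almost exactly the true ancestral relationships. This extra factor is bounded when the degree is a power of $n$.

The last two statements also hold for an arbitrary DAG with $o(n^2)$ edges, once each missing forward edge is added with probability $(\log^4n)/n$. In that case $\mu$ is the square root of twice the expected number of edges.

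In all three regimes, the marginal PAG is complete and has no orientations. Thus almost all of the causal information that FCI loses can still be present in the covariance matrix. This requires no non-Gaussian noise, no pure indicators, and no bound on the number of latent variables in a competing model.

The proof starts from a simple observation. If $X$ causes no other variable of a marginal, the variance of $X$ can be changed without changing any other entry of the covariance matrix. We show that such a change would simulate confounding between any two children of $X$. A parameter count supplies a constraint that must survive this confounding, and random edges make its survival very unlikely. We never need to know what the constraint is.

Section 2 fixes notation. Section 3 gives criteria for causal relationships that hold in arbitrary DAGs, and describes what can be learnt from data. Section 4 states the threshold theorem, reviews related work, and gives the proofs. Section 5 discusses limitations.

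## 2 PRELIMINARIES

Let $\mathcal G$ be a DAG with vertex set $V$. A vertex $X$ is an **ancestor** of $Y\neq X$ if there is a directed path from $X$ to $Y$. A **causal order** on a set of vertices is a linear order in which ancestors precede their descendants.

The linear Gaussian model of $\mathcal G$ is
$$\xi_j=\sum_{i\to j}b_{ji}\xi_i+\epsilon_j ,$$
where the $\epsilon_j$ are independent centered Gaussians with variances $\omega_j>0$. The parameter $\theta=(b,\omega)$ has $D(\mathcal G)$ coordinates, one for each vertex and each edge. It is **generic** if these coordinates are algebraically independent over $\mathbb Q$. Lebesgue-almost every parameter is generic.

For $W\subseteq V$, let $\mathrm{Sym}(W)$ be the space of symmetric $W\times W$ matrices, and let $\varphi_W(\theta)$ be the covariance matrix of $\xi_W$. The map $\varphi_W$ is polynomial with rational coefficients. We write $\mathcal V_W(\mathcal G)$ for the Zariski closure of its image.

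A DAG $\mathcal H$ whose vertex set contains $W$ is **equivalent to $\mathcal G$ on $W$** if $\mathcal V_W(\mathcal H)=\mathcal V_W(\mathcal G)$. The other vertices of $\mathcal H$ are latent and unrestricted. This is algebraic equivalence in the sense of [21]: the two models satisfy the same polynomial equations. Equivalence on $W$ implies equivalence on each subset of $W$.

We use the following standard facts about a polynomial map with rational coefficients [19]. The Zariski closure of its image is irreducible and is defined by rational polynomials. Its dimension equals the rank of the Jacobian at any generic point. A proper subvariety has smaller dimension.

Let $v_j^W\in\mathbb R^W$ be the vector of **total effects** of $j$ on $W$. Its $Y$-entry is the sum, over directed paths from $j$ to $Y$, of the product of the edge coefficients, with the empty path counting as $1$. We omit $W$ when it is clear, and write $x\odot y=xy^\top+yx^\top$. Then
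$$\varphi_W=\sum_j\omega_jv_jv_j^\top,\qquad \frac{\partial\varphi_W}{\partial b_{ji}}=v_j\odot\mathrm{Cov}(\xi_W,\xi_i).\tag{1}$$

**Lemma 2.1** *If there are $|S|$ vertex-disjoint directed paths from a set $I$ to a set $S$, then for generic edge coefficients the vectors $v^S_i$, $i\in I$, span $\mathbb R^S$.*

**Proof** Set the coefficients to $1$ on the paths and to $0$ elsewhere. The total effects of the starting vertices on $S$ form a permutation matrix. Their determinant is therefore a nonzero rational polynomial in the coefficients. ■

Logarithms are natural. We write $(s,t]$ for an interval of integers, and $A<B$ if every element of $A$ is smaller than every element of $B$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

## 3 INVARIANT CAUSAL RELATIONSHIPS IN A MARGINAL

We first decide exactly when a variable must cause something in a marginal. Let $E_X$ be the matrix with $1$ in position $(X,X)$ and $0$ elsewhere.

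**Theorem 3.1** *Let $X\in W\subseteq V$ and let $\theta$ be generic. Then $X$ is an ancestor of some other variable of $W$ in every DAG equivalent to $\mathcal G$ on $W$ if and only if $E_X$ is not in the image of the differential $d\varphi_W(\theta)$.*

**Proof** Let $\mathcal V=\mathcal V_W(\mathcal G)$, and let $\mathcal V'$ be the Zariski closure of the image of $(\theta,t)\mapsto\varphi_W(\theta)+tE_X$. Both are irreducible and $\mathcal V\subseteq\mathcal V'$. Comparing Jacobian ranks shows that $\mathcal V=\mathcal V'$ exactly when $E_X$ is in the image of $d\varphi_W(\theta)$.

($\Leftarrow$) Suppose that $X$ has no descendant in $W$ in some equivalent DAG $\mathcal H$. Adding $t$ to the noise variance of $X$ in $\mathcal H$ adds $tE_X$ to the covariance matrix of $W$. So $\mathcal V_W(\mathcal H)=\mathcal V$ is invariant under these translations, and $\mathcal V'=\mathcal V$.

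($\Rightarrow$) Suppose that $\mathcal V'=\mathcal V$. Obtain $\mathcal H$ by renaming $X$ as a latent vertex $X^*$, and adding a new vertex $X$ whose only edge is $X^*\to X$. A nonzero coefficient on this edge can be made $1$ by rescaling $X^*$. The resulting covariance matrices are $\varphi_W(\theta)+tE_X$ with $t>0$. Hence $\mathcal V_W(\mathcal H)=\mathcal V'=\mathcal V$, and $X$ has no descendant in $\mathcal H$. ■

The next lemma turns the single direction $E_X$ into many directions. It places them in a space that does not depend on which edges $X$ sends into a chosen set $A$.

**Lemma 3.2** *Let $\mathbf X,S\subseteq V$ be disjoint, and let $X\in\mathbf X$. Let $A\subseteq V$ contain no member or ancestor of $\mathbf X$. Obtain $\mathcal G^-$ by deleting all edges from $\mathbf X$ to $A$, and fix a generic parameter $\theta^-$ of $\mathcal G^-$. Let $\mathcal N\subseteq\mathrm{Sym}(S)$ be the image of the differential, at $\theta^-$, of the conditional covariance matrix of $S$ given $\mathbf X$ in $\mathcal G^-$.*

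*Suppose that some DAG equivalent to $\mathcal G$ on $\mathbf X\cup S$ has no directed path from $X$ to another variable of $\mathbf X\cup S$. Then*
$$v_i^S\odot v_j^S\in\mathcal N\quad\text{for all children } i,j\in A\text{ of }X\text{ in }\mathcal G.$$

**Proof** Write $\theta=(\theta^-,b')$, where $b'$ lists the coefficients of the deleted edges. Let $\xi^-$ solve the equations of $\mathcal G^-$ with the same noise as $\xi$. No directed path from $A$ meets $\mathbf X$. Hence $\xi_{\mathbf X}=\xi^-_{\mathbf X}$, the vectors $v_j$ for $j\in A$ do not depend on $b'$, and
$$\xi_S=\xi_S^-+\sum_{Y\in\mathbf X}\ \sum_{j\in A:\,Y\to j}b_{jY}\,v_j\,\xi_Y .$$
So the conditional covariance of $S$ given $\mathbf X$ is the same in $\mathcal G$ and in $\mathcal G^-$. In the regression of $\xi_S$ on $\xi_{\mathbf X}$, the coefficient vector of $\xi_X$ is
$$\beta=\beta^-+\sum_{j\in A:\,X\to j}b_{jX}v_j ,$$
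where $\beta^-$ depends only on $\theta^-$.

Choose $b'$ so that $\theta$ is generic. By Theorem 3.1, $E_X$ is in the image of $d\varphi_{\mathbf X\cup S}(\theta)$. The derivative of the map
$$\Sigma\mapsto\Sigma_{SS}-\Sigma_{S\mathbf X}\Sigma_{\mathbf X\mathbf X}^{-1}\Sigma_{\mathbf XS}$$
in the direction $E_X$ is $\beta\beta^\top$. The chain rule gives $\beta\beta^\top\in\mathcal N$.

The admissible values of $b'$ are dense, and $\mathcal N$ does not depend on $b'$. Thus $\beta\beta^\top\in\mathcal N$ for every $b'$. Differentiating with respect to $b_{iX}$ and $b_{jX}$ gives the claim. ■

This already yields a graphical criterion that needs no randomness.

**Corollary 3.3** *Suppose that $\mathcal G$ has $r$ directed paths from $X\in W$ to $W\setminus\{X\}$ that are disjoint except at $X$, and that $r(r+1)/2>D(\mathcal G)$. Then $X$ is an ancestor of one of their endpoints in every DAG equivalent to $\mathcal G$ on $W$.*

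**Proof** Otherwise apply Lemma 3.2 with $\mathbf X=\{X\}$, with $S$ the set of endpoints, and with $A$ the set of children of $X$. By Lemma 2.1 the vectors $v_j$, $j\in A$, span $\mathbb R^S$. So $\mathcal N=\mathrm{Sym}(S)$, which contradicts $\dim\mathcal N\le D(\mathcal G)$. ■

### 3.1 What can be learnt from data

Equivalence is the appropriate notion once a null set of parameters is excluded for each graph, as is done when faithfulness is assumed. Part (i) below is an application of Doob's consistency argument [6].

**Proposition 3.4** *Fix a finite set $W$ of variables.*

*(i) There is an estimator, mapping i.i.d. samples of $\xi_W$ to DAGs, with the following property. For every DAG $\mathcal G$ containing $W$ and almost every $\theta$, almost surely its output is equivalent to $\mathcal G$ on $W$ for all large sample sizes.*

*(ii) Suppose that $\mathcal V_W(\mathcal G)=\mathrm{Sym}(W)$. Then every strict partial order $\prec$ on $W$ is the ancestral relation of a DAG $\mathcal H_\prec$ equivalent to $\mathcal G$ on $W$. If $\prec$ differs from the ancestral relation of $\mathcal G$ on $W$, no estimator of that relation is consistent for almost all parameters of both DAGs.*

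**Proof** (i) Up to the names of latent vertices there are countably many DAGs. Take a prior that gives each DAG positive mass and gives its parameters a positive density. For generic $\theta$, the rational polynomials vanishing at $\varphi_W(\theta)$ are exactly those vanishing on $\mathcal V_W(\mathcal G)$. So the variety is almost surely a measurable function of $\varphi_W(\theta)$, which is the limit of the sample covariance matrices.

By Lévy's zero-one law, the posterior probability of the true variety tends to one almost surely. Whenever a variety has posterior probability above $1/2$, output a fixed DAG having that variety. Fubini's theorem gives the claim for each DAG.

(ii) Let $\mathcal H_\prec$ have an edge $X\to Y$ whenever $X\prec Y$, together with $|W|$ latent roots that point to all of $W$. Every positive definite matrix has the form $MM^\top+\tau I$ with $\tau>0$. So $\mathcal H_\prec$ generates all positive definite matrices, and is equivalent to $\mathcal G$.

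Suppose that an estimator is consistent for almost all parameters of $\mathcal G$. Let $\mathcal K$ be the set of covariance matrices at which it converges to the ancestral relation of $\mathcal G$. The parametrization of $\mathcal G$ is a submersion at generic points, so $\mathcal K$ has positive measure. By Sard's theorem, almost every positive definite matrix is the image of a point where the parametrization of $\mathcal H_\prec$ is a submersion. Cover these points by countably many charts in which the map is a coordinate projection. The image of one chart meets $\mathcal K$ in positive measure, so the preimage of $\mathcal K$ has positive measure. On that preimage the estimator converges to the wrong relation. ■

## 4 MARGINAL CAUSAL CONSISTENCY IN RANDOM NETWORKS

From now on $\mathcal G$ has vertex set $\{1,\dots,n\}$. Each edge $i\to j$ with $i<j$ is present independently with probability $p_{ij}\in[p,1]$. Put
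$$\mu=\Big(2\sum_{i<j}p_{ij}\Big)^{1/2},\qquad \kappa=\frac{\log n}{\log(pn)},\qquad h=\Big\lfloor\frac n{\log n}\Big\rfloor .$$
We assume throughout that
$$pn\ge\log^4n\qquad\text{and}\qquad\mu=o(n).\tag{2}$$
The marginal $O$ is a uniformly random $m$-element subset of $(h,n]$, independent of $\mathcal G$.

When all $p_{ij}$ equal $p$, we have the random DAGs of [16], and $\mu\sim n\sqrt p$. Taking $p_{ij}=1$ on the edges of a given DAG, and $p_{ij}=p$ elsewhere, gives a random perturbation of that DAG.

**Theorem 4.1** *Under (2), each of the following holds w.h.p.*

*(a) Suppose that all $p_{ij}$ equal $p$, and that $m\le(1-\varepsilon)\mu$ for a fixed $\varepsilon\in(0,1)$. Then $\mathcal V_O(\mathcal G)=\mathrm{Sym}(O)$. Hence every strict partial order on $O$ is the ancestral relation of a DAG equivalent to $\mathcal G$ on $O$.*

*(b) Suppose that $m\ge\mu$. For every DAG $\mathcal H$ equivalent to $\mathcal G$ on $O$, every causal order of $\mathcal H$ agrees with the order $1<\dots<n$ on at least*
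$$\Big(\big(1-\tfrac{\mu}{m}\big)^2-o(1)\Big)\binom m2$$
*pairs of variables of $O$.*

*(c) Suppose that $m\ge\mu$. In every DAG $\mathcal H$ equivalent to $\mathcal G$ on $O$, each variable of $O$ is an ancestor of all but at most $C_0\kappa\mu+o(m)$ of the later variables of $O$, where $C_0$ is an absolute constant. If $m/(\kappa\mu)\to\infty$, the ancestral relations of $\mathcal H$ and $\mathcal G$ differ on $o(m^2)$ ordered pairs of $O$.*

The error terms are uniform over $\mathcal H$. The agreement in (c) is not due to a shortage of causal relationships: we will see that almost every pair of $O$ is causally related in $\mathcal G$. Combining (c) with Proposition 3.4(i) gives the following.

**Corollary 4.2** *Assume (2) and $m/(\kappa\mu)\to\infty$. W.h.p., for almost every $\theta$, the following holds almost surely for all large sample sizes. The outputs of the estimator of Proposition 3.4 on the full data set and on the marginal $O$ agree with each other, and with $\mathcal G$, on all but $o(m^2)$ of the positive and negative ancestral relationships in $O$.*

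For example, if every $p_{ij}$ equals $(\log^4n)/n$, one may take $m=\lceil\sqrt n\log^3n\rceil$.

### 4.1 Related Work

Agreement between marginals was introduced in [16], and was developed as a way to evaluate algorithms without ground truth in [7]. For fully observed random DAGs, [11] studies the size of Markov equivalence classes and [8] studies the scarcity of separating sets.

Work that goes beyond conditional independence in linear models with latent variables falls into three groups.

The first group restricts the latent structure. Frot, Nandy and Maathuis [9] allow a few latent variables that affect many observed ones. Rank-based methods, such as that of Dong et al. [5], use vanishing minors of the covariance matrix [20] under graphical conditions on the latent variables. Proposition 4.4 shows that our marginals can be informative when no minor vanishes.

The second group assumes non-Gaussian noise. Under faithfulness, the causal order of the observed variables is then identifiable [17], and Dai et al. [4] characterize equivalence for arbitrary latent structure. These results depend on identifying the mixing matrix, which Gaussian data do not allow in general.

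The third group is closest to our setting. Van Ommen and Mooij [21] introduced algebraic equivalence and determined its classes for acyclic mixed graphs on four vertices. Score-based estimation of Gaussian latent variable models, up to this or related equivalences, is studied in [1, 12, 15]. Our question is how much causal information an equivalence class carries. We know of no earlier result that determines the marginal size at which this information appears.

Several of our tools have precedents. Comparing numbers of parameters and covariances goes back to Ledermann's bound in factor analysis [13]. Jacobian ranks and the associated matroids are used to distinguish models in [10]. Theorem 3.1 is an algebraic counterpart of the rule that a member of a minimal separating set causes one of the separated variables [3]. The exposure argument in Section 4.4 adapts the closure argument of Lew, Nevo, Peled and Raz [14, Lemma 3.1]. Linear dependence among tensors $v_i\odot v_j$ of generic vectors is studied in [2].

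### 4.2 Disjoint paths

Call a triple of sets $A<B<C$ **$g$-linked** if the following holds. For all $I\subseteq A$ with $|I|\ge g$ and all $S\subseteq C$ with $|S|\le g/2$, there are $|S|$ vertex-disjoint directed paths from $I$ to $S$ whose interior vertices lie in $B$. By Lemma 2.1, any $g$ of the vectors $v_i^S$, $i\in A$, then span $\mathbb R^S$.

**Lemma 4.3** *Let $g$ be an integer with $pg/\log^2n\to\infty$. For large $n$, any fixed triple $A<B<C$ with $|B|\ge g$ is $g$-linked with probability at least $1-n^{-3}$.*

**Proof** Put $t_0=\lceil4\log n/p\rceil$, $r=\lceil\log_2n\rceil$ and $w=\lfloor g/r\rfloor$. For large $n$ we have $w\ge6t_0$. Choose blocks $B_1<\dots<B_r$ of size $w$ in $B$. We need two properties.

1. There is an edge from every subset of $A$ of size $a=\lceil g/2\rceil$ to every subset of $B\cup C$ of size $t_0$.
2. Every $T\subseteq B\cup C$ with $T>B_l$ and $1\le|T|\le t_0$ has at least $3|T|$ parents in $B_l$.

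The first fails with probability at most $n^{a+t_0}e^{-pat_0}\le n^{-2a}$. If the second fails for a set of size $t$, its parents in $B_l$ lie in a set of size $3t\le w/2$. So it fails with probability at most
$$r\sum_{t\ge1}n^{4t}e^{-ptw/2}\le2rn^{-8}.$$

Assume both properties, and suppose that the required paths do not exist for some $I$ and $S$. Let $\Gamma$ consist of the edges from $I\cup B$ to $B\cup S$. By Menger's theorem, some set $Z$ with $|Z|<|S|$ meets every path from $I$ to $S$ in $\Gamma$. Let $U$ be the set of vertices of $(B\cup S)\setminus Z$ that cannot be reached from $I\setminus Z$ in $\Gamma-Z$.

No edge goes from $I\setminus Z$ to $U$, so $|U|<t_0$ by property 1. The set $T_0=S\setminus Z$ lies in $U$, and $|T_0|>|Z\cap B|$. For $0\le l<r$, let $T_{l+1}$ consist of the parents of $T_l$ in $B_{r-l}\setminus Z$. By induction and property 2, $T_{l+1}\subseteq U$ and
$$|T_{l+1}|\ge3|T_l|-|Z\cap B|\ge2|T_l| .$$
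Hence $|T_r|\ge2^r\ge n$, which is impossible. ■

As a first consequence, the usual constraints are absent from our marginals.

**Proposition 4.4** *Under (2), w.h.p. no two variables of $O$ are d-separated by a subset of $O$, and for generic $\theta$ no minor of $\varphi_O(\theta)$ of order at most $h/12$ vanishes. In particular, the PAG over $O$ entails no positive or negative ancestral relationship.*

**Proof** Let $A=(0,\lfloor h/2\rfloor]$, $B=(\lfloor h/2\rfloor,h]$, $C=(h,n]$ and $g=\lfloor h/5\rfloor$. Then $|A|\ge2g$, and the triple is $g$-linked w.h.p.

For each $X\in C$, fewer than $g$ vertices of $A$ lack a directed path to $X$ with interior in $B$. So any two variables of $O$ are reached by such paths from a common vertex. They are therefore joined by a path with no colliders whose interior is latent, and no subset of $O$ blocks it. It follows that every complete DAG on $O$ has the same conditional independencies as the marginal.

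Let $S,S'\subseteq O$ have size $r\le h/12$. A proper subspace of $\mathbb R^S$ contains $v_i^S$ for fewer than $g$ indices $i\in A$, and likewise for $S'$. We can therefore choose $I\subseteq A$ of size $r$ greedily, so that $(v_i^S)_{i\in I}$ and $(v_i^{S'})_{i\in I}$ are both bases. By (1) and the Cauchy–Binet formula, $\prod_{i\in I}\omega_i$ has a nonzero coefficient in the $(S,S')$ minor. ■

### 4.3 Marginals above the threshold

Fix algebraically independent positive values for all possible coefficients and variances. They give a generic parameter for every graph on $\{1,\dots,n\}$ whose edges point forward. Fix $\varepsilon\in(0,1]$, and put
$$L=\lfloor(pn)^{1/4}\rfloor,\qquad k=\lceil\mu/L\rceil,\qquad g=\lceil10\mu+n(pn)^{-1/3}\rceil .$$
We have $pg\ge(pn)^{2/3}$ and $\mu^2\ge pn(n-1)$. So (2) gives
$$\frac{pg}{L\log n}\to\infty,\quad\frac{pg}{\log^2n}\to\infty,\quad g=o(n),\quad k=o(\mu),\quad\mu\le Lk\le2\mu .\tag{3}$$

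For each $s$ with $s+5g<n$, let
$$A_s=(s,s+4g],\qquad B_s=(s+4g,s+5g],\qquad C_s=(s+5g,n].$$
Let $\mathcal E$ be the event that all these triples are $g$-linked and that $D(\mathcal G)\le(1+\varepsilon)\mu^2/2$. By Lemma 4.3 and Chebyshev's inequality, $\mathcal E$ holds w.h.p.

Call a sequence $(X_1,\dots,X_t)$ of distinct variables **detachable from $S$** if some DAG equivalent to $\mathcal G$ on $\{X_1,\dots,X_t\}\cup S$ has, for every $l$, no directed path from $X_l$ to $S\cup\{X_1,\dots,X_{l-1}\}$. If an equivalent DAG has no directed path from a set $\mathbf X$ to $S$, then listing $\mathbf X$ in a causal order of that DAG gives a detachable sequence.

**Lemma 4.5** *Fix $s$, distinct variables $X_1,\dots,X_t\le s$, and $S\subseteq C_s$ with $(1+\varepsilon)\mu\le|S|\le g/2$. The probability that $\mathcal E$ holds and $(X_1,\dots,X_t)$ is detachable from $S$ is at most $(2e^{-pg})^t$.*

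**Proof** Obtain $\mathcal G_l$ from $\mathcal G$ by deleting the edges from $X_1,\dots,X_l$ to $A_s$. Let $\mathcal N_l$ be the space of Lemma 3.2 for $\mathbf X=\{X_1,\dots,X_l\}$ and $A=A_s$. Both $\mathcal N_l$ and the vectors $v_i=v_i^S$, $i\in A_s$, are determined by $\mathcal G_l$. Let $\mathcal F_l$ be the event that

1. $\mathcal N_l\ne\mathrm{Sym}(S)$,
2. any $g$ of the vectors $v_i$, $i\in A_s$, span $\mathbb R^S$, and
3. $v_i\odot v_j\in\mathcal N_l$ for all children $i,j\in A_s$ of $X_l$.

On $\mathcal E$, condition 1 holds because $\dim\mathcal N_l\le D(\mathcal G)<|S|(|S|+1)/2$, and condition 2 holds by linkedness. Detachability implies condition 3 by Lemma 3.2. So it suffices to bound the probability of $\mathcal F_1\cap\dots\cap\mathcal F_t$.

Condition on $\mathcal G_l$, and suppose that conditions 1 and 2 hold. The edges from $X_l$ to $A_s$ are still independent, each with probability at least $p$. Choose a nonzero symmetric matrix $Q$ orthogonal to $\mathcal N_l$ for the trace inner product. Condition 3 requires $v_j^\top Qv_i=0$ for all children $i,j\in A_s$ of $X_l$.

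Split $A_s$ into two halves of size $2g$. By condition 2, at least $g$ indices $i$ in the first half have $Qv_i\ne0$. Except with probability at most $e^{-pg}$, one of them is a child of $X_l$. Fix the first such $i$. By condition 2 again, at least $g$ indices $j$ in the second half have $v_j^\top Qv_i\ne0$. Except with probability at most $e^{-pg}$, one of these is also a child. Thus
$$\Pr(\mathcal F_l\mid\mathcal G_l)\le2e^{-pg}.$$
The graph $\mathcal G_l$ determines $\mathcal F_{l+1},\dots,\mathcal F_t$, so these bounds multiply. ■

This bound is small enough to cover all choices of variables at once.

**Theorem 4.6** *Under (2), w.h.p. the following holds for every $s$, every $\mathbf X\subseteq(0,s]$ with $|\mathbf X|\ge k$, and every $S\subseteq C_s$ with $|S|\ge(1+\varepsilon)\mu$. Every DAG equivalent to $\mathcal G$ on $\mathbf X\cup S$ has a directed path from $\mathbf X$ to $S$.*

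**Proof** Passing to subsets, we may assume that $|\mathbf X|=k$ and $|S|=\lceil(1+\varepsilon)\mu\rceil\le\min(3Lk,g/2)$. There are at most $n^{1+k+3Lk}$ choices of $s$, of $S$, and of a sequence listing $\mathbf X$. By Lemma 4.5, the probability that $\mathcal E$ holds and the statement fails is at most $(2n^{5L}e^{-pg})^k$. This tends to zero by (3). ■

For the rest of this subsection let $m\ge\mu$, and put $\nu=\lceil20gm/n\rceil$. Since $gm/n\ge\sqrt{n-1}$, the Chernoff bound for the hypergeometric distribution shows that w.h.p. every interval of length $5g$ contains at most $\nu$ variables of $O$. We fix such an $O$. By (2) and (3),
$$\nu=o(m),\qquad\kappa\nu\le201\,\kappa\mu+o(m),\tag{4}$$
where the second bound uses $\kappa(pn)^{-1/3}\to0$.

**Proof of Theorem 4.1(b)** Let $\pi$ be a causal order of an equivalent DAG $\mathcal H$. Split $O$, in the true order, into at most $\lceil1/\varepsilon\rceil$ groups of at most $\lceil\varepsilon m\rceil$ consecutive variables. Call $X$ *typical* if at least $k$ variables of its group come no earlier than $X$ in $\pi$. Each group has fewer than $k$ variables that are not typical.

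Let $X$ be typical, and let $s$ be the largest variable in its group. Let $S$ consist of the variables of $O$ beyond $s+5g$ that precede $X$ in $\pi$. The $k$ variables just mentioned have no directed path to $S$ in $\mathcal H$. By Theorem 4.6, $|S|<(1+\varepsilon)\mu$. Hence $\pi$ places at most
$$q=\lceil\varepsilon m\rceil+\nu+(1+\varepsilon)\mu$$
of the later variables of $O$ before $X$.

Summing over $X$, the number of correctly ordered pairs is at least
$$\sum_{i=0}^{m-1}(i-q)_+-\lceil1/\varepsilon\rceil km\ \ge\ \tfrac12(m-1-q)_+^2-o(m^2).$$
Here $q\le\mu+2\varepsilon m+o(m)$. Since $\varepsilon$ is arbitrary, the claim follows. ■

A correct order does not by itself imply that the ancestral relationships are present. For part (c), we show that descendant sets expand in every equivalent DAG.

**Proof of Theorem 4.1(c)** Take $\varepsilon=1$. Let $R_s$ consist of the first $\lceil4\mu\rceil$ variables of $O$ beyond $s+5g$, whenever there are that many. We claim that w.h.p. the following holds.

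> For every such $s$, every $\mathbf X\subseteq O\cap(0,s]$ with $1\le|\mathbf X|\le k$, and every $\mathcal H$ equivalent to $\mathcal G$ on $O$, the set $\mathbf X$ has at least $L|\mathbf X|$ descendants in $R_s$ in $\mathcal H$.

Suppose that this fails with $|\mathbf X|=t$. Let $S$ be the set of non-descendants of $\mathbf X$ in $R_s$. Then $2\mu\le|S|\le g/2$ by (3), and some listing of $\mathbf X$ is detachable from $S$. The set $S$ is specified by $s$ and fewer than $Lt$ omitted variables. By Lemma 4.5, the probability that $\mathcal E$ holds and the claim fails is at most
$$\sum_{t\ge1}n^{1+t+Lt}(2e^{-pg})^t\le\sum_{t\ge1}(2n^{3L}e^{-pg})^t=o(1).$$

Now fix $\mathcal H$ and $X\in O$. Put $s_0=X$ and $s_{l+1}=\max R_{s_l}$. By the claim and induction, $X$ has at least $\min(L^l,k)$ descendants in $O\cap(0,s_l]$ for each $l\ge1$. Each step passes over at most $\nu+\lceil4\mu\rceil$ variables of $O$. After $r=\lceil\log k/\log L\rceil\le6\kappa$ steps we have $k$ descendants. By Theorem 4.6, all but at most $2\mu$ of the variables of $O$ beyond $s_r+5g$ are descendants of one of them, and hence of $X$.

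If some $R_{s_l}$ is undefined, at most $\nu+\lceil4\mu\rceil$ variables of $O$ remain after $s_l$. In either case, $X$ is an ancestor of all but $(r+1)(\nu+\lceil4\mu\rceil)$ of the later variables of $O$. With (4), this proves the first assertion.

Next consider $\mathcal G$ itself. If $(A_s,B_s,C_s)$ is $g$-linked, each $Y\in C_s$ has at least $3g$ ancestors in $A_s$. This event does not involve the edges leaving $s$. So, by a union bound costing $n^2e^{-3pg}=o(1)$, w.h.p. each $s$ is an ancestor in $\mathcal G$ of every $Y>s+5g$. Thus all but $m\nu=o(m^2)$ pairs $X<Y$ of $O$ are causally related in $\mathcal G$.

If $m/(\kappa\mu)\to\infty$, it follows that for all but $o(m^2)$ pairs $X<Y$ of $O$, $X$ is an ancestor of $Y$ in both DAGs. By acyclicity, $Y$ is then an ancestor of $X$ in neither. ■

### 4.4 Marginals below the threshold

We construct a parameter at which each edge between suitable latent vertices contributes a tensor $v_i\odot v_j$ to the Jacobian. We then show that these tensors span $\mathrm{Sym}(O)$.

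**Proof of Theorem 4.1(a)** It suffices to find one parameter at which $d\varphi_O$ is surjective. The statement about partial orders then follows from Proposition 3.4(ii).

*Choice of sets.* Put $\Delta=\lfloor h/2\rfloor$ and $\gamma=\varepsilon/16$. Cut $\{1,\dots,n\}$ into consecutive windows $W_1,W_2,\dots$ of length $\Delta$, the last possibly shorter. There are at most $3\log n$ windows, and the first two do not meet $O$.

The expected size of $O\cap W_t$ is at most $(1-\varepsilon+o(1))\sqrt p\,\Delta$, and $\sqrt p\,\Delta\ge\sqrt n$. By the Chernoff bound, w.h.p.
$$|O\cap W_t|\le(1-8\gamma)\sqrt p\,\Delta\quad\text{for all }t.\tag{5}$$
Fix such an $O$. The bound in (5) is $o(\Delta)$, because (2) implies $p\to0$.

For each $t$ for which $W_{t+2}$ exists, put $R_t=O\cap W_{t+2}$. Choose $A_t\subseteq W_t\setminus O$ of size $a=\lceil(1-2\gamma)\Delta\rceil$, and $B_t\subseteq W_{t+1}\setminus O$ of size $\lceil\gamma\Delta\rceil$. There is room to make all these sets pairwise disjoint.

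Put $g'=\lceil\gamma a/3\rceil$. Then $pg'/\log^2n\to\infty$, $|B_t|\ge g'$ and $|R_t|\le g'/2$. Expose the edges from $A_t\cup B_t$ to $B_t\cup R_t$, for every $t$. By Lemma 4.3, w.h.p. every triple $(A_t,B_t,R_t)$ is $g'$-linked.

*Choice of parameter.* Give algebraically independent coefficients to the exposed edges, coefficient $0$ to all other edges, and variance $1$ to every noise term. At this parameter, for $i\in A_t$, we have $\xi_i=\epsilon_i$. Hence $\mathrm{Cov}(\xi_O,\xi_i)=v_i^O$, and this vector is supported on $R_t$. By Lemma 2.1, any $g'$ of the vectors $v_i$, $i\in A_t$, span $\mathbb R^{R_t}$.

By (1), an edge of $\mathcal G$ between two vertices $i,j\in\bigcup_tA_t$ contributes $v_i\odot v_j$ to the image of $d\varphi_O$. These edges have not been exposed, and they do not affect the vectors $v_i$.

*Spanning one block.* Fix $t\le u$, and let
$$\mathcal T_{tu}=\mathrm{span}\{x\odot y:\ x\in\mathbb R^{R_t},\ y\in\mathbb R^{R_u}\}.$$
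The number $P$ of possible edges between $A_t$ and $A_u$ is $a^2$ if $t<u$, and $a(a-1)/2$ if $t=u$. In both cases, (5) gives for large $n$
$$\dim\mathcal T_{tu}\le(1+o(1))\Big(\frac{1-8\gamma}{1-2\gamma}\Big)^2pP\le(1-3\gamma)pP .$$

Start with the subspace $\mathcal U=\{0\}$. While one of these $P$ pairs is unexposed and has $v_i\odot v_j\notin\mathcal U$, expose it. If it is an edge, add its tensor to $\mathcal U$.

Each exposure succeeds with probability $p$, independently of the past, and each success raises $\dim\mathcal U$. So there are at most $(1-3\gamma)pP$ successes. By the Chernoff bound, the process stops after fewer than $(1-\gamma)P$ exposures, except with probability at most $e^{-\gamma^2pP}$. This is small enough for a union bound over $t$ and $u$.

When the process stops, the tensors of all unexposed pairs lie in $\mathcal U$. Thus $v_i\odot v_j\in\mathcal U$ for at least $\gamma a(a-1)>2\gamma a^2/3$ ordered pairs $(i,j)\in A_t\times A_u$. It follows that at least $g'$ indices $i$ have at least $g'$ such partners $j$ each. Otherwise there would be fewer than $2\gamma a^2/3$ pairs.

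For each such $i$, the vectors of its partners span $\mathbb R^{R_u}$, so $v_i\odot y\in\mathcal U$ for all $y\in\mathbb R^{R_u}$. These vectors $v_i$ in turn span $\mathbb R^{R_t}$. Hence $\mathcal U=\mathcal T_{tu}$.

The sets $R_t$ partition $O$, so the spaces $\mathcal T_{tu}$ sum to $\mathrm{Sym}(O)$. Therefore $d\varphi_O$ is surjective. ■

## 5 DISCUSSION

Density and marginal size were the two factors varied in the experiments of [16]. For large random networks satisfying (2), Theorem 4.1 shows that causal information appears in a marginal when the ratio $m/(n\sqrt p)$ passes one. Far above this point, marginal causal consistency can be attained for almost all pairs in the large-sample limit, even though the marginal PAG is uninformative.

The results have three limitations.

First, we prove that each equivalent DAG is right about most pairs. The exceptional pairs may depend on the DAG, so we do not show that a prescribed relationship holds in all of them. The location of the threshold is sharp, but we do not know whether the fraction $(1-\mu/m)^2$ is. It may be that almost all pairs are already determined at $m=(1+\varepsilon)\mu$.

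Second, our marginals avoid the first $n/\log n$ variables. This is used only in Theorem 4.1(a) and Proposition 4.4. The proofs of (b) and (c) apply unchanged to a uniformly random subset of all the variables. For such a subset, (a) applies after its earliest variables are discarded, and we have not shown that those variables add no information.

Third, the estimator of Proposition 3.4 comes with no bound on sample size or running time, and the constraints we use are shown to exist by counting. Finding constraints that can be tested efficiently is the main step towards using this information in practice.
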